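\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\Inn}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\C}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\GG}{\mathcal G}
\newcommand{\bb}{\mathbf b}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{Subgame-Perfect Equilibria of Plurality Voting on a Line:\\
PSPACE-Completeness for Unrestricted Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
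\maketitle

\begin{abstract}
We study sequential Plurality voting in the one-dimensional spatial model.
Voters and candidates are points on a line, and a voter's utility for a
candidate is minus the distance between them, or minus a fixed positive integer
power of this distance. Every voter may abstain or, at a small cost, vote for
any candidate; ties are broken by a fair lottery. We show that it is
$\PSPACE$-complete to decide whether a given candidate wins in a subgame-perfect
equilibrium, even if the equilibrium winner is known to be unique. \citet{E26}
proved $\PSPACE$-completeness using ballot restrictions, preferences that are
not single-peaked, and ties among many candidates. Our result shows that all
three can be dispensed with at once, so the conjecture of \citet{DE10} holds
already on a line. We also show that, for elections in the unit interval, it is
$\NP$-hard to tell whether the winner is close to the median voter or at
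distance at least $1/5$ from her.
\end{abstract}

\section{Background}
We work in the model of \citet{DE10}, in the notation of \citet{E26}.

\subsection{Basic Setup}
An election has a set $\C$ of $m$ candidates and a sequence of $n$ voters. Each
voter $v$ has a utility function $U_v$ on $\C$. When her turn comes, a voter
sees the earlier ballots and chooses her own from $\C\cup\{\bot\}$, where $\bot$
stands for abstention. The \emph{score} of a candidate is the number of votes
cast for that candidate, and the \emph{winner set} $W$ consists of the
candidates whose final score is highest. The \emph{value} of $W$ to $v$ is
\[
U_v(W)=\frac1{|W|}\sum_{c\in W}U_v(c),
\]
and $v$ \emph{prefers} $W$ to $W'$ if $U_v(W)>U_v(W')$. The payoff of $v$ is
$U_v(W)$ if she abstains and $U_v(W)-\varepsilon$ if she votes. The standard
assumption in this model is that no voter is indifferent between two winner
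sets, and that the voting cost is smaller than any difference in value:
\begin{equation}\label{eq:generic}
0<\varepsilon<|U_v(W)-U_v(W')|
\quad\text{for all voters $v$ and all distinct non-empty $W,W'\subseteq\C$.}
\end{equation}

In an \emph{election on a line}, each voter and each candidate has a rational
\emph{position} $p(\cdot)$, and
\[
U_v(c)=-\lambda_v\bigl(|p(v)-p(c)|\bigr),
\]
where the \emph{loss function} $\lambda_v$ is convex and strictly increasing. We
write $c<c'$ if $p(c)<p(c')$. For an integer $q\ge1$, the election is
\emph{$q$-spatial} if $\lambda_v(t)=t^q$ for every voter $v$. The cases $q=1$
and $q=2$ are the usual linear and quadratic models. Preferences on a line are
both single-peaked and single-crossing.

\subsection{Games and Equilibria}
A \emph{history} is a sequence of ballots for an initial segment of the voters.
A voter's strategy assigns a ballot to each history after which she moves. A
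strategy profile is a \emph{subgame-perfect Nash equilibrium (SPNE)} if there is
no history after which the voter to move can raise her payoff by deviating.

Given a profile, let $W(\bb)$ be the winner set obtained by following it from
the history $\bb$. We call the profile \emph{value-maximizing} if, after every
history $\bb$, the voter $v$ to move picks a ballot $b$ that maximizes
$U_v(W(\bb,b))$. Under~\eqref{eq:generic}, every SPNE is value-maximizing, and
by backward induction all SPNE have the same winner set.

We are interested in the problem \textsc{$q$-Spatial Plurality SPNE Winner}. Its
input is a $q$-spatial election that satisfies~\eqref{eq:generic}, described by
the positions, the order of the voters and $\varepsilon$, together with a
designated candidate. The question is whether this candidate is in the SPNE
winner set.

For general utilities, \citet{DE10} show that the SPNE winners can be found in
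polynomial time when $m$ or $n$ is constant, and they conjecture that the
problem is $\PSPACE$-complete when both are unbounded. \citet{XC10} study a
closely related game for general voting rules. The work closest to ours is that
of \citet{E26}, who proves $\PSPACE$-completeness when each voter is confined to
a prescribed prefix of her ranking; she credits the construction to Astra. That
reduction stores a truth assignment in a tie among many candidates. Its
preferences are not single-peaked, since at least four voters with distinct
first choices share their second choice. \citet{CKP26} obtain
$\PSPACE$-completeness in a different model, that of sequential primaries.

One might expect the line to be an easy case. There, the favorite of the median
voter wins every pairwise majority contest \citep{B48}, and several hard winner
determination problems become polynomial-time solvable \citep{BBHH15}. We know
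of no earlier hardness result for the present game with single-peaked
preferences.

\section{Main Results}

\begin{theorem}\label{thm:main}
For every fixed integer $q\ge1$,
\textnormal{\textsc{$q$-Spatial Plurality SPNE Winner}} is $\PSPACE$-complete.
It remains $\PSPACE$-hard if the SPNE winner is promised to be unique and to be
one of two given candidates.
\end{theorem}

Theorem~\ref{thm:main} implies the conjecture of \citet{DE10}. It also implies
the hardness result of \citet{E26}, as a full ranking is a prefix of itself. The
same construction shows that even the rough location of the winner is hard to
predict.

\begin{theorem}\label{thm:gap}
Fix an integer $q\ge1$ and a constant $\eta\in(0,\frac15)$. For $q$-spatial
elections that satisfy~\eqref{eq:generic}, have all positions in $[0,1]$, and
have a unique SPNE winner, it is $\NP$-hard to distinguish the case where the
winner is within distance $\eta$ of the median voter from the case where this
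distance is at least $\frac15$.
\end{theorem}

Membership in $\PSPACE$ holds for arbitrary utilities, by a depth-first
evaluation of the game tree \citep[Proposition~1]{E26}. The rest of the paper is
about hardness.

For Theorem~\ref{thm:main} we start from a game of \citet{S78}. It is played on
a CNF formula $\Psi$ over variables $x_1,\dots,x_\nu$ whose clauses are
non-empty and contain no negations. Players I and II take turns picking a
variable that has not been picked yet, with Player~I moving first. The variables
picked by Player~I become true, and those picked by Player~II become false.
Player~I wins if the final assignment satisfies $\Psi$. Schaefer proved that it
is $\PSPACE$-complete to decide whether Player~I has a winning strategy.

In the \emph{free} version of this game, a player may give either value to the
variable she picks. The two versions have the same winner. Indeed, the winner of
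the original game can keep her strategy and ignore the values chosen by her
opponent: since $\Psi$ is monotone, an unexpected value can only help her.

\subsection{Candidates, Voters, and Positions}\label{sec:construction}

We describe one family of elections that serves for both theorems. Let $\nu\ge1$
and $r=2\nu$, and let $Y=\{y_1,\dots,y_r\}$ be a set of \emph{literal
candidates}; $y_{2i-1}$ represents $x_i$ and $y_{2i}$ represents
$\overline{x}_i$. A \emph{test} is a pair $(S,k)$, where $S$ is a non-empty
subset of $Y$ and $k\in\{0,1,2\}$ is the \emph{level} of the test. Suppose we
are given $h\ge1$ tests $(S_1,k_1),\dots,(S_h,k_h)$. Let $P\ge100rh$ be a
multiple of $4$, and set
\[
K=7\nu rh,\qquad B=20K,\qquad \phi=10B+2K-4\nu r+1 .
\]

Besides the literal candidates, there are $h$ \emph{threats} $z_1,\dots,z_h$,
one for each test, and three \emph{targets} $w_0,w_1,w_2$. The positions are
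\[
p(z_j)=-3P+12rj,\qquad p(y_i)=12i,\qquad p(w_k)=P+4k,
\]
so that $z_1<\dots<z_h<y_1<\dots<y_r<w_0<w_1<w_2$. We call the members of
$M=Y\cup\{w_0,w_1,w_2\}$ \emph{mainstream} candidates.

The voters form seven groups, which move in the order shown in
Table~\ref{tab:voters}. The positions of the variable voters play no role until
Section~\ref{sec:together}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Group & Name & Size & Position\\
\midrule
$\Var$ & variable voters & $\nu$ & $1$ or $P+3$\\
$R_1$ & right voters & $70B$ & $P+9$\\
$L_1$ & left voters & $5B$ & $1$\\
$\Inn$ & inner voters & $4\nu r$ & between the literal candidates and the targets\\
$R_2$ & right voters & $\phi$ & $P+9$\\
$L_2$ & left voters & $76B$ & $1$\\
$\Out$ & outer voters & $8B$ & between the threats and the literal candidates\\
\bottomrule
\end{tabular}
\caption{The groups of voters, in the order in which they move.}
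\label{tab:voters}
\end{table}

For later use, note that
\begin{equation}\label{eq:sizes}
|\Var|+|\Inn|\le K,\qquad 10B<\phi\le10B+2K,\qquad |\Var|+|\Inn|+|R_2|<11B .
\end{equation}

Let us explain how the election is meant to work. The variable voters write down
an assignment by voting for literal candidates. The other six groups then check
that every set $S_j$ has received a vote.

The left voters are numerous enough to elect their favorite $y_1$, unless the
right voters put them in danger. To do so, $R_1$ gives most of its votes to a
threat $z_j$, whom most outer voters would be glad to elect. Then $L_2$ has to
rally behind a mainstream candidate who can still beat $z_j$. The group $L_1$
prepares for this by backing a literal candidate $y$. In response, $R_2$ tries
to raise $z_j$ beyond the reach of $y$ while keeping it within the reach of a
target. We want this contest to be so close that, when $y\in S_j$, one earlier
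vote for $y$ decides it.

The difficulty is that pairwise margins on a line are monotone. Against any
threat, $y_1$ has at least as much support as every other literal candidate, so
it appears to be a universal reply. Similarly, $z_h$ appears to be the strongest
threat. We offset both advantages. The further right $y$ is, the more inner
voters prefer it to the targets. The further left $z_j$ is, the more outer
voters support a target against it. We choose the numbers so that these effects
cancel exactly, leaving a term that records whether $y\in S_j$.

We now place the inner voters. For each $i\in[r]$, put $4\nu$ of them at
$P/2+6i-1$. For mainstream candidates $c<c'$, let $\inn(c,c')$ be the number of
inner voters who prefer $c$ to $c'$. The midpoint of $y_i$ and $w_k$ is
$P/2+6i+2k$. Hence the set of inner voters who prefer $y_i$ to $w_k$ does not
depend on $k$, and
\[
\inn(y_i,w_k)=4\nu i .
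\]
All inner voters are to the right of $y_r$, so $\inn(c,c')=0$ if $c,c'\in Y$.

To place the outer voters, define
\[
\out(z_j,y_i)=3\nu(rj+i)+\nu\cdot\ind_{\{y_i\notin S_j\}},\qquad
\out(z_j,w_k)=K+6\nu rj+\ind_{\{k>k_j\}} .
\]
These numbers satisfy
\begin{equation}\label{eq:outbounds}
3\nu\le\out(z_j,y_i)\le K\le\out(z_j,w_k)\le2K .
\end{equation}
The midpoint of $z_j$ and $y_i$ is $-3P/2+6(rj+i)$, and the midpoint of $z_j$
and $w_k$ is $-P+6rj+2k$. These midpoints are distinct negative even integers.
From left to right, we first meet the pairs $(z_j,y_i)$ in lexicographic order
of $(j,i)$, and then the pairs $(z_j,w_k)$ in lexicographic order of $(j,k)$.
The function $\out$ is non-decreasing along this list. We go through the list,
and for each pair $(z,c)$ we add outer voters one unit to the left of its
midpoint until $7B+\out(z,c)$ have been placed in total. The remaining outer
voters go to $-1$. Thus, for every threat $z$ and every $c\in M$,
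\begin{equation}\label{eq:outer}
\text{$7B+\out(z,c)$ outer voters prefer $z$ to $c$, and the other
$B-\out(z,c)$ prefer $c$ to $z$.}
\end{equation}

Among mainstream candidates, left voters and outer voters prefer those further
left, and right voters prefer those further right. Call a winner set \emph{bad}
if it contains a threat and has at most two members. A left or right voter is
within $P+7$ of every mainstream candidate, and at distance at least
$3P-12rh>2(P+9)$ from every threat. Her average distance to the members of a bad
set therefore exceeds $P+9$. Since her loss function is convex and strictly
increasing,
\begin{equation}\label{eq:bad}
\text{left and right voters prefer every set $\{c\}$ with $c\in M$ to every bad
set.}
\end{equation}

This election need not satisfy~\eqref{eq:generic}. We will repair that in
Section~\ref{sec:together} by moving the candidates slightly.

\subsection{Key Lemmas}\label{sec:lemmas}

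Throughout this subsection, we fix an arbitrary value-maximizing profile.

We begin with a general tool: voters who agree on a goal, and can reach it
together, do reach it in equilibrium. Arguments of this kind are standard;
compare the two-candidate analysis of \citet{DE10} and the necessary condition
for winning given by \citet{XC10}.

\begin{lemma}\label{lem:force}
Let $\bb$ be a history, and let $I$ be a segment of consecutive voters that
starts right after $\bb$. Let $\OO$ be the family of all sets $W(\bb,\bb')$,
where $\bb'$ is a sequence of ballots for $I$. Let $Q\subseteq I$, and let $\GG$
be a family of winner sets such that
\begin{itemize}
\item[(1)] each voter in $Q$ prefers every set in $\OO\cap\GG$ to every set in
$\OO\setminus\GG$, and
\item[(2)] ballots can be prescribed to the voters in $Q$ so that
$W(\bb,\bb')\in\GG$ whenever $\bb'$ agrees with the prescription.
\end{itemize}
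Then $W(\bb)\in\GG$.
\end{lemma}
\begin{proof}
We show by backward induction that $W(\bb,\bb'')\in\GG$ for every sequence
$\bb''$ of at most $|I|$ ballots that agrees with the prescription. For
sequences of length $|I|$ this is~(2). For a shorter sequence, consider the next
voter. If she is not in $Q$, the inductive hypothesis applies whatever she does.
If she is in $Q$, her prescribed ballot leads to a set in $\OO\cap\GG$. The
ballot she actually casts leads to a set in $\OO$ that she values at least as
much, and by~(1) this set is in $\GG$.
\end{proof}

We always have $W(\bb)\in\OO$. Moreover, if all voters in $I$ prefer one member
of $\OO$ to all the others, then Lemma~\ref{lem:force} with $Q=I$ shows that
$W(\bb)$ is that member. In this situation we say that $I$ \emph{acts as one
player}.

A history is \emph{focused on} a threat $z$ if it includes the ballots of $R_1$
and at least $62B$ of them are votes for $z$. Without such a threat, the left
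voters have their way.

\begin{lemma}\label{lem:unfocused}
If a history $\bb$ ends with $R_1$ and is not focused on any threat, then
$W(\bb)=\{y_1\}$.
\end{lemma}
\begin{proof}
Suppose that all left voters vote for $y_1$, while $\Inn$ and $R_2$ vote
arbitrarily. By~\eqref{eq:sizes}, when $L_2$ has finished, $y_1$ has at least
$81B$ votes, every other mainstream candidate has fewer than $81B$, and every
threat has fewer than $73B$. Only $8B$ voters remain, so no threat can be a
winner. The outer voters prefer $\{y_1\}$ to every other non-empty subset of
$M$, and they can obtain it by voting for $y_1$. They act as one player, and the
outcome is $\{y_1\}$.

As $y_1$ is the favorite of all left voters, the claim now follows from
Lemma~\ref{lem:force}, applied to the segment from $L_1$ to $L_2$ with
$Q=L_1\cup L_2$.
\end{proof}

We analyze focused histories from the end of the game. Given a history that is
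focused on $z$ and has scores $s(\cdot)$, define the \emph{strength} of a
candidate $c\in M$ and the \emph{bar} by
\[
e(c)=s(c)-2\,\out(z,c),\qquad \beta=s(z)-70B .
\]
We say that $c\in M$ is \emph{viable} if $e(c)>\beta$.

\begin{lemma}\label{lem:viable}
Let $\bb$ be a history that ends with $R_2$ and is focused on $z$. If no
candidate is viable, then $W(\bb)$ is bad. Otherwise, $W(\bb)=\{c\}$, where $c$
is the leftmost viable candidate.
\end{lemma}
\begin{proof}
Fix any ballots for $L_2$, and let $s'$ be the resulting scores. We have
$s'(z)\ge62B$, so a candidate with fewer than $54B$ votes cannot be a winner.
The candidates other than $z$ have fewer than $8B+5B+11B+76B=100B$ votes in
total, so at most one of them has $54B$ or more. If there is no such candidate,
or if it is a threat, then the outcome is bad.

Otherwise, let $c\in M$ be this candidate. Whatever the outer voters do, the
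winner set is a subset of $\{z,c\}$. Suppose that
\begin{equation}\label{eq:duel}
s'(c)+B-\out(z,c)>s'(z)+7B+\out(z,c).
\end{equation}
By~\eqref{eq:outer}, the outer voters who prefer $c$ to $z$ can secure $\{c\}$
by voting for $c$. If~\eqref{eq:duel} fails, then those who prefer $z$ can vote
for $z$ and secure one of $\{z\}$ and $\{z,c\}$, both of which they prefer to
$\{c\}$. By Lemma~\ref{lem:force}, the outcome is $\{c\}$ if~\eqref{eq:duel}
holds, and it is bad otherwise.

Since $s'(c)\le s(c)+76B$ and $s'(z)\ge s(z)$, inequality~\eqref{eq:duel}
implies that $c$ is viable at $\bb$. Conversely, if $c$ is viable at $\bb$ and
all of $L_2$ vote for $c$, then $s'(c)\ge54B$ and~\eqref{eq:duel} holds. So the
outcomes available to $L_2$ are the singletons of the viable candidates and,
possibly, some bad sets. If there is a viable candidate, then
by~\eqref{eq:bad} the group $L_2$ acts as one player and picks the leftmost one.
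\end{proof}

To obtain a candidate $c$, the group $R_2$ must raise the bar to the strength of
every mainstream candidate to the left of $c$, and must also keep $c$ above the
bar. Given a focused history that ends with $\Inn$, and mainstream candidates
$c'<c$, let
\[
G(c')=e(c')-\beta-\phi,\qquad F(c',c)=2e(c')-e(c)-\beta+1-\phi .
\]
We say that $c\in M$ is \emph{affordable} if $G(c')\le0$ and $F(c',c)\le0$ for
all mainstream $c'<c$. In particular, $y_1$ is always affordable.

\begin{lemma}\label{lem:afford}
Let $\bb$ be a history that ends with $\Inn$ and is focused on $z$. Then
$W(\bb)=\{c\}$, where $c$ is the rightmost affordable candidate.
\end{lemma}
\begin{proof}
We show that $R_2$ can make $c$ the leftmost viable candidate if and only if $c$
is affordable. The lemma then follows from Lemma~\ref{lem:viable}
and~\eqref{eq:bad}, as $R_2$ acts as one player. Below, $e$ and $\beta$ refer to
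the history $\bb$.

Suppose that $R_2$ makes $c$ the leftmost viable candidate, and in doing so
gives $t$ votes to $z$. It gives at most $\phi-t$ votes to $c$, so
$e(c)+\phi-t\ge\beta+t+1$. For every mainstream $c'<c$ we have
$e(c')\le\beta+t$. Hence $G(c')\le t-\phi\le0$, and
\[
F(c',c)\le2(\beta+t)-(\beta+2t+1-\phi)-\beta+1-\phi=0 .
\]

Conversely, suppose that $c$ is affordable. Let $t$ be the least non-negative
integer such that $e(c')\le\beta+t$ for all mainstream $c'<c$. The conditions on
$G$ give $t\le\phi$. Let $R_2$ cast $t$ votes for $z$ and $\phi-t$ votes for
$c$. Then no candidate to the left of $c$ is viable, and it remains to check
that $e(c)+\phi-t>\beta+t$. If $t>0$, then $t=e(c')-\beta$ for some $c'<c$, and
the required inequality is equivalent to $F(c',c)\le0$. If $t=0$, it holds
because $\beta\le5B+K$, $e(c)\ge-4K$ and $\phi>10B$.
\end{proof}

We will need both a rough and an exact description of $F$. For a history that
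ends with $\Inn$ and is focused on $z$, let $\alpha(c)$ and $\delta(c)$ be the
numbers of votes that $c$ gets from $R_1$ and from $L_1$, respectively. Set
$u(c)=\alpha(c)+\delta(c)$ and $g=70B-u(z)$. Then
\begin{equation}\label{eq:rough}
\bigl|G(c')-\bigl(u(c')+g-10B\bigr)\bigr|<B,\qquad
\bigl|F(c',c)-\bigl(2u(c')-u(c)+g-10B\bigr)\bigr|<B .
\end{equation}
Indeed, by~\eqref{eq:sizes} and~\eqref{eq:outbounds}, in each difference the
votes of $\Var$ and $\Inn$ account for at most $2K$, the terms involving $\out$
for at most $8K$, and the remaining constant for at most $2K$. Note that $u$ and
$g$ are determined before the inner voters move.

For the exact description, given a threat $z$ and mainstream candidates $c<w$,
let
\[
\rho(z,c,w)=3\,\inn(c,w)-4\,\out(z,c)+2\,\out(z,w)-2K .
\]
Substituting the definitions of $e$, $\beta$ and $\phi$, we get
\begin{equation}\label{eq:exact}
F(c,w)=\rho(z,c,w)+2\bigl[s(c)-5B-\inn(c,w)\bigr]
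-\bigl[s(w)+s(z)-70B-4\nu r+\inn(c,w)\bigr].
\end{equation}
The next lemma is the cancellation announced in
Section~\ref{sec:construction}.

\begin{lemma}\label{lem:cancel}
For all $j\in[h]$, $i\in[r]$ and $k\in\{0,1,2\}$ we have
\[
\rho(z_j,y_i,w_k)=2\cdot\ind_{\{k>k_j\}}-4\nu\cdot\ind_{\{y_i\notin S_j\}} .
\]
If $c<w$ are both literal candidates or both targets, then
$\rho(z_j,c,w)\le-2\nu$.
\end{lemma}
\begin{proof}
Apart from the two indicator terms, $\rho(z_j,y_i,w_k)$ equals
\[
12\nu i-12\nu(rj+i)+(2K+12\nu rj)-2K=0 .
\]
For the second statement we use~\eqref{eq:outbounds}. For two literal
candidates, $\rho\le0-12\nu+2K-2K=-12\nu$. For two targets,
$\rho\le12\nu r-4K+4K-2K=12\nu r-14\nu rh\le-2\nu$.
\end{proof}

We can now describe what each side is able to enforce. In the remaining three
lemmas, we fix the ballots of the variable voters and write $s_0(c)$ for the
number of votes they give to $c$. We start with the right voters.

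\begin{lemma}\label{lem:attack}
Let $z$ be a threat and let $w\in M$. Suppose that $2s_0(c)+\rho(z,c,w)\le0$ for
all mainstream $c<w$. If $R_1$ gives $66B$ votes to $z$ and $4B$ votes to $w$,
then the winner set is $\{c\}$ for some $c\ge w$.
\end{lemma}
\begin{proof}
Fix any ballots for $L_1$. Then $g=4B-\delta(z)$ and $u(w)\ge4B$.
By~\eqref{eq:rough}, whatever the inner voters do, every mainstream $c<w$
satisfies
\begin{equation}\label{eq:attack}
G(c)<5B+4B-10B+B=0,\qquad F(c,w)<2\delta(c)-9B .
\end{equation}
If $\delta(c)\le4B$ for all such $c$, then $w$ is affordable, and we are done by
Lemma~\ref{lem:afford}.

Otherwise, some mainstream $d<w$ has $\delta(d)>4B$, and all other candidates
together get fewer than $B$ votes from $L_1$. Whatever the inner voters do, the
following three statements hold.
\begin{itemize}
\item Candidate $d$ is affordable. For mainstream $c<d$ we have $G(c)<0$
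by~\eqref{eq:attack}, and $F(c,d)<2B-4B+4B-10B+B<0$ by~\eqref{eq:rough}.
\item No candidate $c>d$ other than $w$ is affordable, since
by~\eqref{eq:rough}
\[
F(d,c)>8B-\delta(c)+4B-\delta(z)-10B-B>0 .
\]
\item Candidate $w$ is affordable if and only if $F(d,w)\le0$, since all the
other conditions hold by~\eqref{eq:attack}.
\end{itemize}
By Lemma~\ref{lem:afford}, the inner voters are therefore choosing between
$\{d\}$ and $\{w\}$. Suppose that the $4\nu r-\inn(d,w)$ of them who prefer $w$
all vote for $w$. Then, at the end of $\Inn$,
\[
s(d)\le s_0(d)+5B+\inn(d,w),\qquad s(w)+s(z)\ge70B+4\nu r-\inn(d,w).
\]
Now~\eqref{eq:exact} gives $F(d,w)\le\rho(z,d,w)+2s_0(d)\le0$. By
Lemma~\ref{lem:force}, the winner set is $\{w\}$.
\end{proof}

The matching statement for the left voters has to cover every way in which $R_1$
might spend its remaining votes.

\begin{lemma}\label{lem:defend}
Suppose that $s_0(c)=0$ for all $c\notin Y$, and consider a history that ends
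with $R_1$ and is focused on $z$. Let $y\in Y$ and $c^*\ge y_r$ be such that
$2s_0(y)+\rho(z,y,w)>0$ for every target $w>c^*$. Then the winner set is $\{c\}$
for some $c\le c^*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:afford}, every outcome available to $L_1$ is a mainstream
singleton. So $L_1$ acts as one player and obtains the leftmost of them. It thus
suffices to prove the claim when all of $L_1$ vote for $y$. In this case
$u(y)\ge5B$ and $g=70B-\alpha(z)\ge\sum_{c\ne z}\alpha(c)$.

All candidates to the right of $c^*$ are targets. If no ballots of the inner
voters make one of them affordable, we are done by Lemma~\ref{lem:afford}. So
suppose that some ballots make a target $w>c^*$ affordable. For these ballots
$G(y)\le0$ and $F(y,w)\le0$, and~\eqref{eq:rough} turns these two inequalities
into
\[
g<6B,\qquad g-\alpha(w)<B .
\]
The second one implies that $\alpha(c)<B$ for all $c\notin\{z,w\}$. These bounds
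do not involve the inner voters. Hence, for \emph{all} ballots of the inner
voters and all mainstream $c<y$, we have
\[
G(c)<B+6B-10B+B<0,\qquad F(c,y)<2B-5B+6B-10B+B<0 .
\]
Thus $y$ is always affordable, and the winner is never to the left of $y$.

Let $Q$ be the set of inner voters who prefer $y$ to the targets. A voter who
prefers $y$ to a target also prefers every candidate between them to that
target. So each voter in $Q$ prefers every $c$ with $y\le c\le c^*$ to every
candidate to the right of $c^*$. Suppose that all of $Q$ vote for $y$. Then, at
the end of $\Inn$, every target $w'>c^*$ satisfies
\[
s(y)\ge s_0(y)+5B+\inn(y,w'),\qquad s(w')+s(z)\le70B+4\nu r-\inn(y,w') .
\]
By~\eqref{eq:exact}, $F(y,w')\ge\rho(z,y,w')+2s_0(y)>0$, so $w'$ is not
affordable. The claim follows from Lemmas~\ref{lem:afford}
and~\ref{lem:force}.
\end{proof}

Given the ballots $\bb$ of the variable voters, we say that a test $(S,k)$
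\emph{fails} if no candidate in $S$ receives a vote in $\bb$. If no test fails,
let $c(\bb)=y_r$. Otherwise, let $c(\bb)=w_k$, where $k$ is the highest level of
a failed test.

\begin{lemma}\label{lem:tests}
For every history $\bb$ that ends with $\Var$, we have $W(\bb)=\{c\}$ for some
$c\ge c(\bb)$. If $\bb$ contains no votes for candidates outside $Y$, then
$W(\bb)=\{c(\bb)\}$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:unfocused} and~\ref{lem:afford}, every outcome available to
$R_1$ is a mainstream singleton. So $R_1$ acts as one player and obtains the
rightmost of them.

For the first statement, we verify the hypothesis of Lemma~\ref{lem:attack} for
$w=c(\bb)$, using Lemma~\ref{lem:cancel} and the bound $s_0(c)\le\nu$. If no
test fails, then $w=y_r$, and any threat $z$ has $\rho(z,c,w)\le-2\nu$ for all
mainstream $c<w$. Otherwise $w=w_{k_j}$ for a failed test $(S_j,k_j)$, and we
take $z=z_j$. For $c\in S_j$ we have $s_0(c)=\rho(z,c,w)=0$, and for all other
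mainstream $c<w$ we have $\rho(z,c,w)\le-2\nu$.

For the second statement, consider any ballots of $R_1$. If they are not focused
on a threat, the winner is $y_1$. If they are focused on $z_j$, choose
$y\in S_j$ with the largest $s_0(y)$. For every target $w_k>c(\bb)$,
Lemma~\ref{lem:cancel} gives
\[
2s_0(y)+\rho(z_j,y,w_k)=2s_0(y)+2\cdot\ind_{\{k>k_j\}} .
\]
This is positive: if $s_0(y)=0$, then the test $(S_j,k_j)$ fails, so
$w_k>c(\bb)\ge w_{k_j}$. By Lemma~\ref{lem:defend}, the winner is not to the
right of $c(\bb)$.
\end{proof}

\section{Putting It All Together}\label{sec:together}

From now on, all loss functions are $\lambda_v(t)=t^q$. We first explain how to
meet assumption~\eqref{eq:generic}. Like \citet{E26}, we perturb by successive
powers of a small number. To stay within the spatial model, we apply the
perturbation to positions.

\begin{claim}\label{clm:perturb}
In polynomial time, one can move each candidate to the right by less than
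$\frac12$ and choose $\varepsilon$ so that~\eqref{eq:generic} holds.
Lemma~\ref{lem:tests} applies to every SPNE of the resulting election.
\end{claim}
\begin{proof}
The lemmas depend on the positions only through the order of the candidates, the
voters' rankings, and~\eqref{eq:bad}. All candidates are at multiples of $4$, so
all their midpoints are even integers, whereas all voters are at odd integers.
Moves of less than $\frac12$ therefore preserve the order and the rankings. They
also preserve~\eqref{eq:bad}, whose proof compares $P+7$ with $P+9$. So the
second statement follows from the first.

Let $\Gamma=(10P)^q$ and $\theta=1/(4\Gamma^2m^2)$. Number the candidates
$c_1,\dots,c_m$, and move $c_i$ to the right by $\theta^i$. Fix a voter $v$. Her
loss from $c_i$ changes from an integer $\ell_i$ to $\ell_i+\Delta_i$. All her
distances to candidates stay in $[\frac12,5P]$, so the mean value theorem gives
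$\theta^i/\Gamma\le|\Delta_i|\le\Gamma\theta^i$.

For distinct non-empty $W,W'\subseteq\C$, we can write
\[
U_v(W')-U_v(W)=\sum_i\kappa_i\ell_i+\sum_i\kappa_i\Delta_i,
\qquad\text{where }
\kappa_i=\frac{\ind_{\{c_i\in W\}}}{|W|}-\frac{\ind_{\{c_i\in W'\}}}{|W'|}.
\]
The numbers $\kappa_i$ lie in $[-1,1]$, are multiples of $1/(|W||W'|)$, and are
not all zero. Hence the first sum is either zero or at least $1/m^2$ in absolute
value. The second sum is at most $2\Gamma\theta\le1/(2m^2)$ in absolute value.
On the other hand, if $j$ is the least index with $\kappa_j\ne0$, then the
absolute value of the second sum is at least
\[
\frac{\theta^j}{\Gamma m^2}-2\Gamma\theta^{j+1}
=\frac{\theta^j}{2\Gamma m^2}>\theta^{m+1}.
\]
Whether or not the first sum vanishes, we get $|U_v(W)-U_v(W')|>\theta^{m+1}$.
We set $\varepsilon=\theta^{m+1}$. All these numbers have polynomially many
bits.
\end{proof}

The election has $r+h+3$ candidates and $O(\nu rh)$ voters, so it can be built
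in polynomial time. It remains to choose the tests and to position the variable
voters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi$ be an instance of Schaefer's game. We take $P=100rh$ and use the
following tests:
\begin{itemize}
\item at level $2$, the set $\{y_{2i-1},y_{2i}\}$ for each $i\in[\nu]$;
\item at level $1$, the set $\{y_{2i-1}:x_i\in C\}$ for each clause $C$ of
$\Psi$;
\item at level $0$, the sets $\{y_1\}$ and $\{y_2\}$.
\end{itemize}
The odd-numbered variable voters represent Player~I. They are at position $1$,
so they prefer $w_0$ to $w_1$ and $w_1$ to $w_2$. The even-numbered variable
voters represent Player~II. They are at position $P+3$, so they prefer $w_1$ to
$w_0$ and $w_0$ to $w_2$. We apply Claim~\ref{clm:perturb} and fix an SPNE.

Call a history of length at most $\nu$ \emph{proper} if all its ballots are
votes for literal candidates and no two of them concern the same variable.
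Proper histories correspond exactly to partial plays of the free game on $\Psi$.

If a history of length at most $\nu$ is not proper, then each of its extensions
to length $\nu$ leaves some variable without a vote. A test of level $2$ then
fails, and by Lemma~\ref{lem:tests} the winner set is $\{w_2\}$.

We claim that if $\bb$ is proper, then $W(\bb)=\{w_0\}$ if Player~I wins the
free game from $\bb$, and $W(\bb)=\{w_1\}$ otherwise. Suppose first that $\bb$
has length $\nu$. No test of level $2$ fails, and one test of level $0$ fails. A
test of level $1$ fails exactly when the assignment violates the corresponding
clause. So the claim follows from Lemma~\ref{lem:tests}.

Now let $\bb$ be a shorter proper history, and assume the claim for its proper
extensions. The next voter has a ballot that keeps the history proper, and every
such ballot leads to $\{w_0\}$ or $\{w_1\}$. All her other ballots lead to
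$\{w_2\}$, which she likes less than either. She therefore keeps the history
proper. Among such ballots, she chooses one that is winning for the player she
represents whenever one exists. This proves the claim.

Taking $\bb$ to be empty, we see that the SPNE winner set is $\{w_0\}$ if
Player~I wins the game on $\Psi$, and $\{w_1\}$ otherwise. With $w_0$ as the
designated candidate, this completes the reduction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We reduce from satisfiability. Let $\Psi$ be a CNF formula over
$x_1,\dots,x_\nu$ with non-empty clauses. We use a test $\{y_{2i-1},y_{2i}\}$
for each $i\in[\nu]$ and, for each clause, a test that consists of the
candidates representing its literals. All tests have level $0$, and all variable
voters are at position $1$. Let $P$ be the least multiple of $4$ with
$P\ge\max\{100rh,3r/\eta\}$, and apply Claim~\ref{clm:perturb}.

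A sequence of $\nu$ ballots passes all tests if and only if it lists the true
literals of a satisfying assignment. By Lemma~\ref{lem:tests}, such a sequence
leads to $\{y_r\}$, and every other sequence makes a target the unique winner.
The variable voters act as one player. Hence the unique winner is $y_r$ if
$\Psi$ is satisfiable, and a target otherwise.

More than $81B$ voters are at position $1$, exactly $8B$ are to its left, and
fewer than $81B$ are to its right. So the median voter is at $1$. All positions
lie in $[-3P,P+9]$. We map this interval affinely onto $[0,1]$ and divide
$\varepsilon$ by $(4P+9)^q$, which scales all payoffs by a common factor. The
distance from the median voter to $y_r$ is now less than $12r/(4P)\le\eta$,
while her distance to each target is at least $(P-1)/(4P+9)\ge\frac15$.
\end{proof}

\begin{remark}
The lemmas of Section~\ref{sec:lemmas} hold for all convex, strictly increasing
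loss functions, which may differ from voter to voter, and for all
value-maximizing profiles. In particular, they apply to every SPNE when
$\varepsilon=0$. High precision is needed only to meet~\eqref{eq:generic}. If we
omit the perturbation and take any $\varepsilon<1/m^2$, then every SPNE of the
$q$-spatial election is still value-maximizing, so the reduction for
Theorem~\ref{thm:main} works with integer positions of polynomial magnitude.

No step of the proof asks a voter to abstain, so the argument also applies when
voting is compulsory. It applies as well when ties are broken in favor of the
leftmost candidate: a bad set then simply elects a threat, and~\eqref{eq:bad}
follows from the rankings alone. Thus, with this tie-breaking rule, winner
determination in the ordinal Plurality game of \citet{XC10} is
$\PSPACE$-complete for rankings induced by distances on a line.
\end{remark}

Unless $\mathsf P=\PSPACE$, Theorem~\ref{thm:main} cannot be strengthened to a
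constant number of candidates or voters, because of the algorithms of
\citet{DE10}. Two other strengthenings remain open. Our inner and outer voters
occupy many different positions, and we do not know whether hardness on a line
persists when the number of voter positions is constant. We also do not know
whether the problem in Theorem~\ref{thm:gap} is $\PSPACE$-hard, since the two
possible winners in the proof of Theorem~\ref{thm:main} are close to each other.

\end{document}
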